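# Sharp Limits of A-Priori Scenario Reduction for Chance-Constrained Generation Control under High-Dimensional Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario approximation replaces a chance-constrained dispatch problem with $d$ variables and risk $\eta$ by a convex program with about $d/\eta$ scenarios. A-priori reduction looks for a smaller scenario set before the problem is solved. We determine the worst-case size of the best such set, over all methods that may use the constraints and the distribution but not the cost. For every strongly convex cost, and with fixed confidence, the solution must be feasible and no more expensive than the optimum under fluctuations amplified by a fixed factor $\lambda>1$. We assume Gaussian fluctuations, bi-affine constraints, small $\eta$ and $d\ge\ln^8(d/\eta)$. Up to polylogarithmic factors, a single inequality needs $d^{\lambda^2/(\lambda^2-1)}$ scenarios. Joint constraints with any number of rows need $\max\{d^{\lambda^2/(\lambda^2-1)},d\eta^{-1/\lambda^2}\}$ when $d$ is below $\eta^{1-\lambda^2}$ by a polylogarithmic factor. When $d$ is above it by such a factor, no finite number suffices. Consequently, when $d$ and $1/\eta$ are polynomially related, no a-priori scenario set keeps the guarantees of Monte Carlo sampling with more than a polylogarithmic saving. This holds already on a three-bus grid with time-varying participation factors. The main tool is a sharp inequality for Gaussian maxima.

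## I. Introduction

Wind and solar generation make power injections uncertain. Operators must therefore choose set-points and control gains that keep the grid within its limits with high probability. A standard model is the chance-constrained DC Optimal Power Flow (DC-OPF) with affine Automatic Generation Control (AGC) [1]. Its Joint Chance-Constrained (JCC) version is often solved by Scenario Approximation (SA), which enforces the limits on sampled fluctuations. With $d$ variables and risk $\eta$, order $d/\eta$ samples suffice, and this is tight for independent sampling from the true law [2], [3].

Scenario reduction tries to lower this number. A-posteriori methods inspect the solution and can always get down to $d$ scenarios. A-priori methods fix the scenarios beforehand. They include forward and backward selection [4], clustering [5] and importance sampling [6], [7]. Lukashevich, Bulkin and Maximov [8] noted how few feasibility guarantees exist for a-priori reduction. They proposed discarding the samples in a central region and reported savings of about a factor of two with three timestamps. Their work raises a general question: how much can *any* a-priori method save?

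The question needs a limit on conservatism, since a few huge scenarios already enforce feasibility. In the spirit of Nemirovski and Shapiro [9], we compare the cost with the optimum under fluctuations amplified by a factor $\lambda$. They showed that amplified samples trade conservatism for sample size. Choi et al. [10] recently obtained polynomial savings in $1/\eta$ by scaling, for a wide class of tails. These are upper bounds for particular methods, and the limits proved in [5] concern Wasserstein distance rather than feasibility. We know of no earlier lower bound on this trade-off for arbitrary dependent or synthetic scenarios.

This paper makes three contributions.

First, we prove an inequality for the maximum of any $N$ linear forms at a Gaussian point (Theorem 1). Roughly, moving the point a distance $\sqrt m$, up to logarithms, lowers the maximum by the factor $\sqrt{\ln(N/m)/\ln N}$. The classical results of this type, due to Spencer [11] and Gluskin [12], are stated in terms of the lengths of the forms. So is the sharp version of Jones and McPartlon [13]. Mendelson [14] obtained bounds in terms of the Gaussian process itself, up to unspecified constants. We need both features, because scenario lengths are not controlled and the constant determines the exponent of the scenario count.

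Second, we determine the worst-case number of a-priori scenarios up to polylogarithmic factors, for Gaussian fluctuations, fixed $\lambda>1$, small $\eta$ and $d\ge\ln^8(d/\eta)$ (Theorem 2). Scaled Monte Carlo sampling is optimal. The upper bounds adapt known arguments [2], [9], [15]; the lower bounds are the new part.

Third, we deduce that classical SA is nearly optimal among unweighted a-priori methods with the same guarantees, when $d$ and $1/\eta$ are polynomially related (Corollary 1). We also extend the single-inequality lower bound to all isotropic log-concave fluctuations, when $1/\eta$ is at most polynomial in $d$ (Theorem 3).

Section II describes the grid model and Section III defines a-priori designs. Section IV proves Theorems 1 and 2. Section V compares them with classical SA and with other uncertainty models, and Section VI concludes.

## II. Background and Problem Setup

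### A. DC Optimal Power Flow

In the DC model, line flows are linear in the power injections. Generation and flow limits therefore form a polytope $Wp\le b$ for the generation vector $p$. Over several timestamps, ramp limits add linear bounds on $p^t-p^{t-1}$.

### B. Source of uncertainty and AGC

AGC distributes the imbalance $\xi^t$ among the generators by $p^t=p^{t-1}+\alpha^t\xi^t$. The participation factors $\alpha^t$ are nonnegative and sum to one. Collect $p^0$ and these factors into a vector $x\in\mathbb R^d$. The limits then read

$$x\in X,\qquad f(x,\xi):=\max_{1\le i\le J}f_i(x,\xi)\le0,$$

where $X$ is closed and convex and each row $f_i$ is affine in $x$ and in $\xi$ separately. We call any such pair $(X,f)$ a *system*. Except in Theorem 3, $\xi$ is a centered Gaussian vector. After a linear change of variables, $\xi\sim\mathcal N(0,I_T)$.

**Example 1.** Join three buses by identical lines. Put generators at buses 1 and 2 with equal fixed initial outputs, and the uncertain load at bus 3. The flow from bus 1 to bus 2 is $(p_1^t-p_2^t)/3$. Impose only that it is at most $1/3$ at the final time $T=d$. With $x_t=\alpha_1^t-\alpha_2^t$, the system is

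$$X=[-1,1]^d,\qquad f(x,\xi)=\langle x,\xi\rangle-1.$$

A cost $|x-x_0|^2$ penalizes deviation from preferred participation factors.

**Table I. Notation.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $d$ | number of decision variables | $T$ | dimension of $\xi$ |
| $\eta$ | risk | $1-\rho$ | confidence |
| $\lambda$ | amplification factor | $N$ | number of scenarios |
| $\Phi$ | standard Gaussian CDF | $Q$ | $1-\Phi$ |
| $r$ | $Q^{-1}(\eta)$ | $L$ | $\ln(d/\eta)$ |

We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball and $\gamma$ for the standard Gaussian measure. We use two standard facts, valid for $y\ge0$:

$$e^{y^2/2}Q(y)\ \text{is decreasing},\qquad \ln Q(y)=-y^2/2+O(\ln(2+y)).\tag{1}$$

In particular, $r^2/2=\ln(1/\eta)+O(\ln L)$.

## III. Chance-Constrained Control and Its Approximation

### A. Chance-constrained optimization

For $s>0$, let $V_s(x)=\mathbb P\{f(x,s\xi)>0\}$. A *cost* is a strongly convex function $c:\mathbb R^d\to\mathbb R$. Define

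$$\mathrm{OPT}_s(c)=\min\{c(x):x\in X,\ V_s(x)\le\eta\},$$

with $\min\emptyset=+\infty$. The feasible set is closed by Fatou's lemma, so a finite minimum is attained. The JCC problem is the case $s=1$. In Example 1,

$$V_s(x)\le\eta\iff |x|\le 1/(sr).\tag{2}$$

### B. A-priori scenario approximation

**Definition 1.** A *design* of size $N$ is a random list of scenarios $\xi(1),\dots,\xi(N)\in\mathbb R^T$ with weights $w_j\ge0$. Its law may depend on the system and on $\eta,\lambda,\rho$, but not on the cost. It *accepts* $x\in X$ if

$$\sum_{j:\ f(x,\xi(j))>0}w_j<1.$$

It is *unweighted* if all $w_j=1$, so that every scenario is enforced. A *solution* is a minimizer of the cost over the accepted points.

Unweighted designs give the usual convex SA. Weights also allow sample average approximation on a reduced distribution. The scenarios may be dependent and need not be data points. Discarding, clustering, importance sampling and deterministic constructions are thus all covered, provided they ignore the cost. The accepted set is a finite union of closed convex sets, so a solution exists whenever it is nonempty.

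**Definition 2.** A design is *valid* if, for every cost $c$, each of the following holds with probability at least $1-\rho$.

- *Reliability:* every solution $\hat x$ has $V_1(\hat x)\le\eta$.
- *Tightness:* the minimum of $c$ over the accepted points is at most $\mathrm{OPT}_\lambda(c)$.

Our lower bounds use only the costs $|x-x_0|^2$. For these, tightness gives

$$x_0\in X,\ V_\lambda(x_0)\le\eta\quad\Longrightarrow\quad\mathbb P\{x_0\text{ is accepted}\}\ge1-\rho.\tag{3}$$

**Assumption 1.** The numbers $\rho\in(0,1/4]$ and $1<\lambda_0\le\lambda_1$ are fixed, and $\lambda\in[\lambda_0,\lambda_1]$. The risk $\eta$ is sufficiently small in terms of $\rho,\lambda_0,\lambda_1$, and $d\ge L^8$.

Assumption 1 is in force from Section IV-B on. Constants $C$ and $O(\cdot)$ depend only on the fixed parameters, and $o(1)$ is uniform as $\eta\to0$. We write $A\gtrsim A'$ if $A\ge L^{-C}A'$, and $A\approx A'$ if this holds in both directions.

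## IV. Limits of A-Priori Scenario Reduction

### A. An inequality for Gaussian maxima

In Example 1, tightness limits how far the scenarios extend in a typical direction. Reliability requires them to extend far even after the optimizer has slightly changed that direction. This subsection shows that the two requirements conflict unless $N$ is large.

Fix $v_1,\dots,v_N\in\mathbb R^n$ and integers $1\le k<m\le N$. Put

$$y=2\ln(N/m)+5,\qquad R^2=m(y+2\ln y),\qquad\beta^2=\frac{R^2}{m-k},\tag{4}$$

and define

$$h(x)=\max_j\langle v_j,x\rangle,\qquad h_R(x)=\min_{|e|\le R}h(x+e).$$

For $A\subset\{1,\dots,N\}$, let $E_A$ be the span of $\{v_j:j\in A\}$ and $P_A$ the orthogonal projection onto it. Let $\mathcal G$ be the set of $g\in\mathbb R^n$ with $|P_Ag|\le R$ whenever $|A|\le m$. The next lemma uses forward greedy selection, familiar from sparse approximation.

**Lemma 1.** We have $\gamma(\mathcal G)\ge1-e^{-m}$. If $g\in\mathcal G$ and $|A_0|\le k$, there is $A\supset A_0$ with $|P_Ag|\le R$ and

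$$\langle v_j,g-P_Ag\rangle\le\beta\operatorname{dist}(v_j,E_A)\quad\text{for all }j.\tag{5}$$

*Proof.* For the first claim it suffices to consider sets of size exactly $m$, of which there are at most $(eN/m)^m$. For each, $|P_Ag|^2$ is stochastically dominated by $\chi^2_m$. Let $u=y+2\ln y$. Since $u\le y^2$, we have $u-\ln u\ge y$. The Chernoff bound gives

$$\mathbb P\{\chi_m^2>mu\}\le e^{-m(u-1-\ln u)/2}\le(e^2N/m)^{-m},$$

and a union bound proves the claim.

For the second claim, start with $A=A_0$. While some $j$ violates (5), add it to $A$. Such a $v_j$ is not in $E_A$, since otherwise both sides of (5) vanish. Adding it increases $|P_Ag|^2$ by

$$\frac{\langle v_j,g-P_Ag\rangle^2}{\operatorname{dist}(v_j,E_A)^2}>\beta^2.$$

After $m-k$ additions we would have $|A|\le m$ and $|P_Ag|^2>R^2$, contradicting $g\in\mathcal G$. So the process stops earlier, with $|A|\le m$. ∎

**Theorem 1.** Let $g\sim\mathcal N(0,I_n)$, let $\tau>0$ satisfy $kQ(\tau)\ge1$, and put $\Theta=\sqrt{1+\tau^2/\beta^2}$. For every real $\ell$,

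$$\mathbb P\{h(g)\ge\Theta\ell\}\ \ge\ \frac12\left(1-\frac1{\sqrt{kQ(\tau)}}\right)\Big(\mathbb P\{h_R(g)\ge\ell\}-e^{-m}\Big).$$

*Proof.* Put $c_1=\beta/\sqrt{\beta^2+\tau^2}$ and $c_2=\tau/\sqrt{\beta^2+\tau^2}$. If $g'$ is an independent copy of $g$, then $c_1g+c_2g'$ is standard Gaussian. Write $\mu=kQ(\tau)$. By Lemma 1, it suffices to fix $g\in\mathcal G$ with $h_R(g)\ge\ell$ and prove

$$\mathbb P_{g'}\{h(c_1g+c_2g')\ge\Theta\ell\}\ge\tfrac12\big(1-\mu^{-1/2}\big).\tag{6}$$

*Step 1: selecting $k$ vectors.* Choose $j_1,\dots,j_k$ successively. Given $E_{i-1}=\operatorname{span}(v_{j_1},\dots,v_{j_{i-1}})$, let $j_i$ maximize the score

$$c_1\langle v_j,g\rangle+c_2\tau\operatorname{dist}(v_j,E_{i-1}).$$

Apply Lemma 1 with $A_0=\{j_1,\dots,j_{i-1}\}$. Since $E_{i-1}\subset E_A$, inequality (5) shows that the score of each $j$ is at least

$$\Big\langle v_j,\ c_1g+\frac{c_2\tau}{\beta}(g-P_Ag)\Big\rangle=\Theta\,\langle v_j,\ g-c_2^2P_Ag\rangle.$$

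Here we used $c_1+c_2\tau/\beta=\Theta$ and $c_2\tau/\beta=\Theta c_2^2$. As $|c_2^2P_Ag|\le R$, the largest score is at least $\Theta h_R(g)$. With $\sigma_i=\operatorname{dist}(v_{j_i},E_{i-1})$, we obtain

$$c_1\langle v_{j_i},g\rangle+c_2\tau\sigma_i\ge\Theta\ell,\qquad 1\le i\le k.\tag{7}$$

*Step 2: using the independent copy.* If some $\sigma_i=0$, then (6) follows from (7), because $\langle v_{j_i},g'\rangle\ge0$ with probability at least $1/2$. Otherwise, Gram–Schmidt orthogonalization gives

$$\langle v_{j_i},g'\rangle=M_i+\sigma_iZ_i,$$

where the $Z_i$ are independent standard Gaussians and $M_i$ is a linear function of $Z_1,\dots,Z_{i-1}$. The event $U_i=\{Z_i\ge\tau,\ M_i\ge0\}$ therefore has probability at least $Q(\tau)/2$. By (7), the union $U=\bigcup_iU_i$ is contained in the event in (6).

Let $K$ be the number of $i$ with $Z_i\ge\tau$. It has mean $\mu$ and variance at most $\mu$, so $\mathbb E(K-\mu)_+=\frac12\mathbb E|K-\mu|\le\sqrt\mu/2$. Since $\sum_i\mathbf 1_{U_i}\le K\mathbf 1_U$,

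$$\mu/2\le\mathbb E[K\mathbf 1_U]\le\mu\,\mathbb P(U)+\sqrt\mu/2.$$

This proves (6). ∎

The factor $\Theta$ is asymptotically sharp. Take $m=\lfloor N^\theta\rfloor$ with fixed $0<\theta<1$, $k=\lfloor m/\ln N\rfloor$ and $kQ(\tau)=\ln N$. As $N\to\infty$,

$$\Theta=(1+o(1))\sqrt{\ln N/\ln(N/m)}.$$

For orthonormal $v_j$, with probability tending to one, $h(g)=(1+o(1))\sqrt{2\ln N}$ and more than $R^2$ of the forms exceed $(1-o(1))\sqrt{2\ln(N/m)}$. A perturbation of length $R$ cannot lower all of these by $1$, so $h(g)/h_R(g)\le(1+o(1))\Theta$.

### B. Lower bounds on the number of scenarios

Lemmas 2 and 3 share the following setup. We may assume $\ln N=O(L)$, since their conclusions are otherwise immediate. Let $n\in\{d-1,d\}$ be the dimension of $\xi$, and put

$$\delta=1/L,\qquad m=\lfloor d/L^6\rfloor,\qquad k=\lfloor m/L\rfloor,\qquad\ell=(1-3\delta)r\sqrt n.$$

By Assumption 1, $k\to\infty$. Define $R$ and $\beta$ by (4), with $\max(N,m)$ in place of $N$. When applying Section IV-A, repeat a vector if necessary to reach that number.

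We have $R^2=O(d/L^5)$, so $R\le\delta^2\sqrt n$. If $N\le m$, then $\beta^2\le(5+2\ln5)/(1-\delta)\le9$. If $N>m$, then $\beta^2=2\ln(N/d)+O(\ln L)$. Therefore

$$\beta>3\quad\Longrightarrow\quad N\gtrsim d\,e^{\beta^2/2}.\tag{8}$$

Let $g\sim\mathcal N(0,I_n)$ be independent of the design. By conditioning on $g$, we may apply reliability and (3) to targets $x_0$ that depend on $g$. The event $\mathcal E=\{\,||g|-\sqrt n|\le\delta\sqrt n\,\}$ has probability $1-o(1)$ by Chebyshev's inequality. On $\mathcal E$, the triangle inequality gives

$$|z-g/\ell|\le R/\ell\quad\Longrightarrow\quad 1/r<|z|\le1.\tag{9}$$

**Lemma 2.** Every valid unweighted design for Example 1 has $N\gtrsim d^{\lambda^2/(\lambda^2-1)}$.

*Proof.* Take $n=d$ and $v_j=\xi(j)$. A point $x\in X$ is accepted exactly when $h(x)\le1$.

Suppose that $\mathcal E$ holds and $h_R(g)<\ell$. Then $h(g+e)<\ell$ for some $|e|\le R$. The point $(g+e)/\ell$ lies in $X$ by (9) and is accepted. Hence the solution $\hat x$ for the cost $|x-g/\ell|^2$ is within $R/\ell$ of $g/\ell$. By (9) and (2), $V_1(\hat x)>\eta$. Reliability therefore gives

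$$\mathbb P\{h_R(g)\ge\ell\}\ge1-\rho-o(1).\tag{10}$$

Next put $H=\lambda r(1+\delta)\sqrt d$. On $\mathcal E$, the point $g/H$ lies in $X$ and has $V_\lambda\le\eta$ by (2). So (3) gives

$$\mathbb P\{h(g)>H\}\le\rho+o(1).\tag{11}$$

Choose $\tau$ with $kQ(\tau)=100$. Then $\tau\to\infty$, and $\tau^2/2=\ln d+O(\ln L)$ by (1). Apply Theorem 1 conditionally on the design and average. By (10),

$$\mathbb P\{h(g)\ge\Theta\ell\}\ge0.45\,(3/4-o(1))>0.3.$$

Since $\rho\le1/4$, comparison with (11) forces $\Theta\ell\le H$. Thus $1+\tau^2/\beta^2\le\lambda^2+O(\delta)$. This implies $\beta>3$ and

$$\frac{\beta^2}{2}\ge\frac{\ln d}{\lambda^2-1}-O(\ln L).$$

Now apply (8). ∎

With several rows, tightness can also bound the lengths of the scenarios. The next argument is then close to the sphere-covering bound of [13], and it applies to weighted designs too.

**Lemma 3.** There is a system with $d$ variables for which every valid design has $N\gtrsim d\eta^{-1/\lambda^2}$.

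*Proof.* Let $n=d-1$. Choose a finite symmetric set $\mathcal A$ of unit vectors in $\mathbb R^n$ with $\max_{a\in\mathcal A}\langle a,\xi\rangle\ge(1-\delta)|\xi|$ for all $\xi$. For $x=(z,u)\in X=\mathbb R^n\times\mathbb R$, put

$$f(x,\xi)=\max_{a\in\mathcal A}\langle z+ua,\xi\rangle-1.$$

By symmetry of $\mathcal A$, we have $f(x,\xi)\ge\langle z,\xi\rangle-1$. Hence $|z|>1/r$ implies $V_1(x)>\eta$.

Let $u_0=1/(\lambda(1+\delta)\sqrt n)$. Gaussian concentration gives

$$V_\lambda(0,u_0)\le\mathbb P\{|\xi|>(1+\delta)\sqrt n\}\le e^{-\delta^2n/2}\le\eta.$$

Call a scenario *long* if its norm exceeds $H=1/((1-\delta)u_0)$. The point $(0,u_0)$ violates every long scenario. By (3), the long scenarios have total weight less than one with probability at least $1-\rho$. On that event, any point satisfying all the other scenarios is accepted.

Suppose $\beta H\le\ell$. Let $v_j=0$ for long scenarios and $v_j=\xi(j)$ otherwise. With probability $1-o(1)$, Lemma 1 with $A_0=\emptyset$ gives a set $A$ with $|P_Ag|\le R$ and

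$$\langle v_j,g-P_Ag\rangle\le\beta|v_j|\le\ell\quad\text{for all }j.$$

So $((g-P_Ag)/\ell,0)$ is accepted with probability at least $1-\rho-o(1)$. When it is, every solution $(\hat z,\hat u)$ for the cost $|x-(g/\ell,0)|^2$ has $|\hat z-g/\ell|\le R/\ell$. On $\mathcal E$, (9) then gives $|\hat z|>1/r$. This contradicts reliability, as $1-\rho-o(1)>\rho$.

Hence $\beta>\ell/H=(1-O(\delta))r/\lambda$. The claim follows from (8) and (1). ∎

**Lemma 4.** If $d\eta^{\lambda^2-1}\ge L^C$ for a sufficiently large $C$, then the system $X=\mathbb R^d$, $f(x,\xi)=\max_{i\le d}(\xi_i-x_i)$ has no valid unweighted design.

*Proof.* Suppose it has one, and put $q=\lambda Q^{-1}(\eta/2)$. The point with coordinate $i$ equal to $q$ and all others equal to $\lambda Q^{-1}(\eta/(2d))$ has $V_\lambda\le\eta$. By (3), for each $i$ we have $\max_j\xi_i(j)\le q$ with probability at least $1-\rho$. By Markov's inequality, this holds for at least $d/2$ coordinates with probability at least $1-2\rho>\rho$.

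For the cost $|x|^2$, the solution is $\hat x_i=\max(0,\max_j\xi_i(j))$. On the event above, $V_1(\hat x)\ge1-e^{-dQ(q)/2}$. Reliability forces $dQ(q)\le4\eta$. But $Q(q)\approx\eta^{\lambda^2}$ by (1), which contradicts the hypothesis. ∎

### C. SA solution guarantees and dataset complexity

The matching designs use amplified samples, as in [9]. We need a classical dilation inequality [16], whose short proof we recall.

**Lemma 5.** Let $D$ be closed and convex with $\gamma(D)\ge\Phi(a)$, where $a>0$. Then $\gamma(\theta D)\ge\Phi(\theta a)$ for $\theta\ge1$. If $D$ is a half-space or the whole space, this holds for all $\theta>0$.

*Proof.* Every closed half-space containing $D$ has measure at least $\Phi(a)$, so it contains $aB$. Hence $aB\subset D$, and convexity gives $\theta D\supset D+(\theta-1)aB$. The Gaussian isoperimetric inequality [17] states that $\gamma(D+uB)\ge\Phi(a+u)$ for $u\ge0$, which proves the first claim. The second is immediate. ∎

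For $0<a=O(\sqrt L)$, put

$$s=r/a,\qquad\varepsilon=Q(a),\qquad N=\lceil dL^2/\varepsilon\rceil\approx d\,e^{a^2/2},\tag{12}$$

and draw $N$ independent scenarios from $\mathcal N(0,s^2I_T)$. Define $a_0>0$ by

$$a_0^2=\frac{2\ln(2dL^2/\rho)}{\lambda^2-1}.$$

**Lemma 6.** This design is valid in each of the following cases.

1. It is unweighted, $J=1$ and $a=a_0$.
2. It is unweighted, $a_0\le r$ and $a=\max(a_0,r/\lambda)$.
3. Its weights are $w_j=4/(\varepsilon N)$ and $a=r/\lambda$.

*Proof.* The set $\{\xi:f(x,\xi)\le0\}$ is closed and convex. In case 1 it is a half-space, the whole space or empty. In cases 2 and 3 we have $1\le s\le\lambda$. In every case, Lemma 5 with $\theta=s$ and $\theta=\lambda/s$ gives

$$V_s(x)\le\varepsilon\ \Rightarrow\ V_1(x)\le\eta,\qquad V_\lambda(x)\le\eta\ \Rightarrow\ V_s(x)\le Q(\lambda a).\tag{13}$$

*Reliability.* We use the support-constraint argument of [2], [15]. For an index set $I$, let $x_I$ minimize $c$ over $X$ subject to the scenarios in $I$, whenever this problem is feasible.

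A solution $\hat x$ minimizes $c$ over $X$ subject to the scenarios it satisfies, because every point satisfying those is accepted. These scenario constraints therefore have no common point with the convex set $\{x\in X:c(x)<c(\hat x)\}$. By Helly's theorem, some subfamily of at most $d+1$ of these sets has empty intersection. It includes the last set, since all the others contain $\hat x$. Thus $\hat x=x_I$ for some $|I|\le d$.

A solution violates fewer than $\varepsilon N/4$ scenarios. Fix $I$ and condition on its scenarios. If $V_s(x_I)>\varepsilon$, the number of other scenarios violated by $x_I$ dominates a $\mathrm{Bin}(N-d,\varepsilon)$ variable, whose mean is at least $3\varepsilon N/4$. The Chernoff and union bounds give

$$\mathbb P\{\text{some solution has }V_s>\varepsilon\}\le(N+1)^de^{-\varepsilon N/6}\le e^{O(dL)-dL^2/6}\le\rho.$$

Reliability follows from (13).

*Tightness.* We may assume that $\mathrm{OPT}_\lambda(c)$ is finite, with minimizer $x^*$. In cases 1 and 2, (13) and (1) show that $x^*$ is rejected with probability at most

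$$NQ(\lambda a)\le2dL^2e^{-(\lambda^2-1)a^2/2}\le\rho.$$

In case 3, $x^*$ violates at most $\eta N$ scenarios in expectation. By Markov's inequality and (1), it is rejected with probability at most $4\eta/\varepsilon\le4e^{-(1-\lambda^{-2})r^2/2}\le\rho$. ∎

For each system, consider the least size of a valid design, taken to be $\infty$ if none exists. Let $N_{\rm wt}$ be its supremum over all systems with $d$ variables, with $T$ and $J$ unrestricted. Define $N_{\rm joint}$ in the same way for unweighted designs, and $N_{\rm row}$ for unweighted designs and $J=1$.

**Theorem 2.** Under Assumption 1, for Gaussian fluctuations, the following hold with a suitable constant $C$.

1. For a single inequality,
$$N_{\rm row}\approx d^{\lambda^2/(\lambda^2-1)}.$$
2. If $d\eta^{\lambda^2-1}\le L^{-C}$, then
$$N_{\rm joint}\approx\max\big\{d^{\lambda^2/(\lambda^2-1)},\ d\eta^{-1/\lambda^2}\big\}.$$
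If $d\eta^{\lambda^2-1}\ge L^C$, then $N_{\rm joint}=\infty$.
3. For weighted designs, $N_{\rm wt}\approx d\eta^{-1/\lambda^2}$.

Each finite upper bound is attained by scaled independent samples.

*Proof.* Lemma 2 gives the lower bound in part 1, Lemmas 2–4 give those in part 2, and Lemma 3 gives the one in part 3. The upper bounds follow from Lemma 6 and (12), since

$$e^{a_0^2/2}\approx d^{1/(\lambda^2-1)},\qquad e^{r^2/(2\lambda^2)}\approx\eta^{-1/\lambda^2}.$$

In part 2, the hypothesis $d\eta^{\lambda^2-1}\le L^{-C}$ and (1) ensure $a_0\le r$. ∎

The designs in the lower bounds may inspect the constraints, while those in the upper bounds do not. In the worst case, knowing the constraints therefore saves at most a polylogarithmic factor. Weights remove the barriers of Lemmas 2 and 4, but the resulting program is generally nonconvex.

## V. Comparison with Classical SA and Other Models

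### A. Classical scenario approximation

For Example 1, classical SA with $N_0=\lceil2(d+\ln(1/\rho))/\eta\rceil$ samples is reliable [3], [18]. By a union bound, its cost is also at most the JCC optimum at risk $\eta'=\rho/N_0$, with probability at least $1-\rho$.

**Corollary 1.** Fix $\rho\in(0,1/4]$ and $\kappa\ge1$. Let $d$ be large and $d^{-\kappa}\le\eta\le d^{-1/\kappa}$. Every unweighted design for Example 1 that has these two guarantees for all costs satisfies $N\gtrsim d/\eta$.

*Proof.* Put $\lambda=Q^{-1}(\eta')/r$. By (2), the conditions $V_1(x)\le\eta'$ and $V_\lambda(x)\le\eta$ are equivalent, so the design is valid. By (1),

$$\lambda^2-1=\frac{\ln d+O(\ln L)}{\ln(1/\eta)+O(\ln L)}\in\Big[\frac1{2\kappa},\,2\kappa\Big].$$

Thus Assumption 1 holds and $d^{1/(\lambda^2-1)}\approx1/\eta$. Apply Lemma 2. ∎

Once the cost is known, at most $d$ of the $N_0$ samples reproduce the solution, as in the proof of Lemma 6. On this grid, a-priori reduction therefore needs more scenarios than a-posteriori reduction by a factor $1/\eta$, up to logarithms.

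### B. Non-Gaussian fluctuations

Solar output and wind speed are often modeled by beta and Weibull laws, which are log-concave when their shape parameters are at least one. Lemma 2 extends to all log-concave models after standardization.

**Theorem 3.** Let Assumption 1 hold, with $\eta\ge d^{-\kappa}$ for an additional fixed parameter $\kappa$. Let $\xi\in\mathbb R^d$ have a log-concave density, mean zero and identity covariance, and define $V_s$ using this law. Every valid unweighted design for Example 1 has $N\gtrsim d^{\lambda^2/(\lambda^2-1)}$.

*Proof.* We use two published facts.

- For all unit $u$ and $y>0$, $\mathbb P\{|\langle u,\xi\rangle|\ge y\}\le e^{1-y}$ [19].
- There are universal constants $c,C>0$ such that, outside a fraction $Ce^{-d^c}$ of unit vectors $u$, the density of $\langle u,\xi\rangle$ is within a factor $1\pm Cd^{-c}$ of the standard Gaussian density on $[-d^c,d^c]$ [20, Theorem 1].

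Since $r=O(\sqrt{\ln d})$, every non-exceptional $u$ satisfies

$$\mathbb P\{\langle u,\xi\rangle>y\}=(1+o(\delta))\,Q(y),\qquad0\le y\le2r.\tag{14}$$

Add to $\mathcal E$ the condition that $g/|g|$ is non-exceptional. Its probability remains $1-o(1)$. The law of $\xi$ entered the proof of Lemma 2 only through (10) and (11), so we verify these.

For (11), take $H=\lambda r(1+\delta)^2\sqrt d$. On $\mathcal E$, (14) and (1) give

$$V_\lambda(g/H)\le(1+o(\delta))\,Q((1+\delta)r)\le\eta.$$

For (10), put $x_0=g/\ell$ and suppose $|\hat x-x_0|\le R/\ell$. On $\mathcal E$ we have $|x_0|\ge(1+2\delta)/r$. Hence

$$\mathbb P\{\langle x_0,\xi\rangle>1+\delta\}\ge(1-o(\delta))\,Q((1-\delta/2)r)\ge(1+\delta)\eta.$$

Since $R\le\delta^2\sqrt d$, we also have

$$\mathbb P\{|\langle\hat x-x_0,\xi\rangle|\ge\delta\}\le e^{1-\delta\ell/R}\le e^{1-2L}<\delta\eta.$$

So $V_1(\hat x)>\eta$, and (10) follows as before. The value of $H$ changed only by a factor $1+\delta$, so the rest of the proof of Lemma 2 applies. ∎

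### C. Low-dimensional uncertainty

Our hard instances have $T\ge d-1$, and a large $T$ is necessary. Suppose $\xi$ is Gaussian and

$$\sqrt T+\sqrt{2\ln(1/\eta)}\le\sqrt\lambda\,r,$$

which holds for fixed $T$ and small $\eta$. A standard net argument gives a polytope between $\sqrt\lambda\,rB$ and $\lambda rB$ with at most $C^T$ vertices. Use these vertices as scenarios.

This design is reliable because $\gamma(\sqrt\lambda\,rB)\ge1-\eta$ by Gaussian concentration. It is tight because $V_\lambda(x)\le\eta$ implies $f(x,\cdot)\le0$ on $\lambda rB$, by the first step in the proof of Lemma 5. Its size depends on neither $d$ nor $\eta$.

Our bounds thus do not conflict with the savings reported in [8]. Those experiments use $T=3$, and the participation factors there are constant in time, which excludes Example 1.

## VI. Conclusion

For high-dimensional Gaussian uncertainty, we determined the worst-case trade-off between the size of a cost-independent scenario set and its conservatism, up to polylogarithmic factors. Scaled Monte Carlo sampling attains it. When $d$ and $1/\eta$ are polynomially related, no unweighted a-priori method keeps the guarantees of classical SA on all systems with substantially fewer scenarios.

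These results are asymptotic. We did not optimize the condition $d\ge L^8$ or the logarithmic factors, and the bounds do not predict savings on small test grids. Theorem 2 leaves open a polylogarithmic window around $d=\eta^{1-\lambda^2}$. Finally, the systems in Lemmas 2 and 4 have one and $d$ rows, but the system in Lemma 3 has exponentially many. The exact trade-off for a prescribed number of rows remains open.
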